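# UNIFORM VARIANCE REDUCTION IN LARGE SAMPLES: TRIMMED MEANS OF CONTINUOUS SYMMETRIC LAWS AND MEDIANS OF SYMMETRIC UNIMODAL LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump in an influence function, or in its derivative, is known to let smoothing lower the asymptotic variance at suitable fixed distributions. We show that, for trimmed L-estimators of a center of symmetry with nonnegative symmetric weights, such a jump allows the exact variance to be lowered at all symmetric unimodal densities at once. This holds beyond a sample size that does not depend on the distribution, and it covers the sample median. For trimmed and Winsorized means it holds at all continuous symmetric distributions. The dominating estimator has breakdown point tending to 1/2. It can be chosen to attain the information bound asymptotically at every member of the class having finite Fisher information and a finite absolute moment of some positive order. For the median of an odd sample, symmetry alone permits no equivariant reduction by a uniform factor.

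**2000 AMS Mathematics Subject Classification:** Primary: 62C15; Secondary: 62G05, 62G20, 62G30, 62G35.

**Key words and phrases:** Smoothing; influence function; variance reduction; inadmissibility; adaptive estimation.

## 1. INTRODUCTION

A statistical functional $T(F)$ is usually estimated by its value $T_n$ at the empirical distribution. For distribution functions and quantiles, smoothing the sample first can lower the mean square error in the second order; cf. [1], [20], [9], and [12], [10] for later developments. Fernholz [11] traced the effect to irregularities of the influence function. Kozek and Jersky [19] extended her analysis to piecewise smooth influence functions. Their examples include quantiles and Winsorized means, whose influence functions jump, and trimmed means, for which the derivative jumps.

These expansions require a smooth $F$, and the sample size at which the gain appears depends on $F$ or on bounds for its derivatives. They do not say whether $T_n$ can be replaced by an estimator that is better whatever $F$ may be. There is little room for this. The median is efficient at the Laplace density, and the trimmed mean at Huber's least favorable density [15]. At these densities any regular estimator with a different influence function has a larger asymptotic variance.

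Work on estimating a center of symmetry has left the same question open, as far as we know. The theorem of Chernoff and Savage [5] compares asymptotic efficiencies. The estimators of Stone [22] and Beran [2] attain the information bound in the limit, but such convergence cannot be uniform in $F$; see Klaassen [18]. Recent finite-sample results bound the error through a smoothed Fisher information [13], or match a benchmark up to logarithmic or constant factors under shape restrictions [7], [23]. None of them guarantees a variance below that of a classical robust estimator at every $F$.

We prove such a guarantee. Let $T$ be a symmetric trimmed L-functional with nonnegative weights whose influence function has a jump in its $s$-th derivative, in the sense of Definition 2.1. We construct an equivariant estimator $\hat\theta_n$ such that, for $n\ge n_0(T)$,

$$\operatorname{Var}_F\hat\theta_n\le(1-n^{-2s-2})\operatorname{Var}_FT_n \tag{1.1}$$

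for every symmetric unimodal density. For trimmed and Winsorized means, (1.1) holds for every continuous symmetric $F$. No smoothness, scale or tail condition is imposed. Moreover,

$$n\operatorname{Var}_F\hat\theta_n\to 1/I(F) \tag{1.2}$$

at each $F$ in the respective class that has finite Fisher information $I(F)$ and a finite absolute moment of some positive order. Thus these classical estimators are inadmissible in large samples, and full efficiency can be gained without a loss at any distribution of the class.

The proof has three steps. First, smoothing the order statistics with a high-order kernel turns the jump into a small variance gain on typical samples. Second, this gain pays for a data-driven switch to an efficient estimator. Third, a projection controls the atypical samples, which for some $F$ carry nearly all the variance. The threshold $n_0$ produced by the argument is very large, so the results are existence theorems rather than practical prescriptions.

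Section 2 fixes the setting. Section 3 proves (1.1) and shows that for the median symmetry alone does not suffice. Section 4 obtains (1.1) and (1.2) together. The projection is constructed in the Appendix.

## 2. PRELIMINARIES

**2.1. Models and functionals.** Let $\mathcal S$ be the class of continuous distribution functions symmetric about zero. Let $\mathcal U\subset\mathcal S$ consist of those with a density nonincreasing on $(0,\infty)$. We observe independent $X_1,\dots,X_n$ with distribution function $F(\cdot-\theta)$, where $F\in\mathcal S$ and $\theta$ are unknown.

An estimator $S$ is *equivariant* if $S(x+c)=S(x)+c$ and $S(-x)=-S(x)$. It is *affine equivariant* if also $S(cx)=cS(x)$ for $c>0$. For such estimators we may take $\theta=0$, and we do so throughout. We write $\operatorname{Var}_FS=ES^2\in[0,\infty]$; when this is finite, $S$ is unbiased. If $S$ commutes with translations, then $S^\circ(x)=(S(x)-S(-x))/2$ is equivariant, and by convexity

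$$E(S^\circ)^2\le ES^2. \tag{2.1}$$

Fix $\alpha\in(0,1/2]$ and a probability measure $\mu$ on $[\alpha,1-\alpha]$ that is symmetric about $1/2$. Put $W(u)=\frac12(\mu[0,u)+\mu[0,u])$. With the midpoint convention for quantiles, the functional $T(F)=\int F^{-1}d\mu$ has the empirical version

$$T_n=\sum_{i=1}^n w_iX_{(i)},\qquad w_i=W(i/n)-W((i-1)/n).$$

Here $w_i=w_{n+1-i}\ge0$, and $w_i=0$ for $i<\alpha n$. We set $w_i=0$ outside $1,\dots,n$. At a smooth $F$ with positive density $f$, the influence function is

$$IF_{T,F}(x)=\int\frac{u-1\{F(x)\le u\}}{f(F^{-1}(u))}\,\mu(du).$$

Its jumps, and those of its derivatives, are therefore inherited from $W$.

DEFINITION 2.1. The functional $T$ has a *jump of order* $s\in\{0,1,\dots\}$ if there are $u_0\in(0,1)$, $c_0\ne0$ and a polynomial $P$ of degree at most $s$ such that

$$W(u)=P(u)+c_0(u-u_0)^s1\{u>u_0\}+o(|u-u_0|^s)\quad\text{as }u\to u_0,\ u\ne u_0.$$

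The median, symmetric convex combinations of finitely many quantiles, and Winsorized means have $s=0$. Trimmed means have $s=1$.

Throughout the paper $T$ has a jump of order $s$, and the model $\mathcal F$ is given by one of two cases:

* **(A)** $\mathcal F=\mathcal U$.
* **(B)** $\mathcal F=\mathcal S$, and $\mu$ is at least a positive multiple of Lebesgue measure on a neighborhood of $1/2$.

Case (B) includes trimmed and Winsorized means.

LEMMA 2.1. *Let $d=4s+4$ and $\omega_i=\sum_{j=0}^d(-1)^{d-j}\binom djw_{i+j}$. Then $\liminf_n n^s\max_i|\omega_i|>0$.*

P r o o f. Suppose that $n^s\max_i|\omega_i|\to0$ along a subsequence, and put
$$e_n(j)=n^s(W-P)\big((\lfloor nu_0\rfloor+j)/n\big).$$
The differences of $e_n$ of order $d+1$ are among the numbers $n^s\omega_i$, so they tend to zero. Also $e_n(j)\to0$ for each fixed $j<0$. By induction, $e_n(j)\to0$ for every fixed $j$. This contradicts $|e_n(2)|\ge|c_0|+o(1)$. ■

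REMARK 2.1. The proofs below apply unchanged to the versions that trim or Winsorize exactly $\lfloor\alpha n\rfloor$ observations at each end, $\alpha<1/2$. For them the conclusion of Lemma 2.1 holds because $|\omega_i|=w_i$ at the last nonzero weight.

**2.2. Typical samples.** Positive constants $c,C$ may change from line to line. They do not depend on $F$ or $n$. Unless $F$ is explicitly fixed, all statements hold for $n\ge n_0$, with $n_0$ independent of $F$. Put
$$k=\lceil\log n\rceil,\qquad v=\operatorname{Var}_FT_n.$$
In variance inequalities we assume $v<\infty$, since otherwise there is nothing to prove. The symbol $\tilde O(n^{-a})$ denotes a quantity bounded in norm by $Ck^Cn^{-a}$.

Let $Q$ be the left-continuous inverse of $F$ and $U_i=F(X_i)$, so that $X_{(i)}=Q(U_{(i)})$ almost surely. Let $b_i$ be the Beta$(i,n+1-i)$ density of $U_{(i)}$. We use $F$ and the empirical distribution function $\hat F_n$ also as measures.

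Let $G$ be the set of samples without ties for which
$$\big|\hat F_n(B)^{1/2}-F(B)^{1/2}\big|\le k/\sqrt n\quad\text{for all intervals }B.$$
The set $G$ is invariant under $x\mapsto-x$. It is used only in the analysis.

The relative deviation inequalities of Vapnik and Chervonenkis ([3], Theorem 5.1) state that each of
$$\sup_B\frac{F(B)-\hat F_n(B)}{F(B)^{1/2}},\qquad \sup_B\frac{\hat F_n(B)-F(B)}{\hat F_n(B)^{1/2}}$$
exceeds $t$ with probability at most $4(2n+1)^2e^{-nt^2/4}$. Hence

$$P(G^c)\le 8(2n+1)^2e^{-k^2/4}, \tag{2.2}$$

which decreases faster than every power of $n$. On $G$,

$$\sup_B|\hat F_n(B)-F(B)|\le 2k/\sqrt n,\qquad \max_i|U_{(i)}-i/n|\le 2k/\sqrt n. \tag{2.3}$$

Finally, put $m_n=\lfloor n/2-3k\sqrt n\rfloor$. We call an estimator *central* if it always lies in $[X_{(m_n)},X_{(n+1-m_n)}]$. A central equivariant estimator has breakdown point tending to $1/2$.

## 3. UNIFORM REDUCTION OF THE VARIANCE BY SMOOTHING

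Let $a=\lfloor\alpha n/2\rfloor$ and $r=n-2a-d$. For $0\le j\le d$ define a block of order statistics and a linear form on $\mathbb R^r$ by
$$Y^j=(X_{(a+j+1)},\dots,X_{(a+j+r)}),\qquad t_j(y)=\sum_{i:\,w_i>0}w_iy_{i-a-j}.$$
Since $T_n$ ignores the extreme observations, $t_j(Y^j)=T_n$ for every $j$. Write $Y=Y^0$.

On ordered vectors, $Y^j$ has the density
$$\frac{n!}{(a+j)!\,(a+d-j)!}F(y_1)^{a+j}(1-F(y_r))^{a+d-j}$$
with respect to $F^{\otimes r}$. Therefore, whenever either side is defined,

$$c_j\,Eg(Y^j)=E[g(Y)z(Y)^j], \tag{3.1}$$

where
$$z(y)=\frac{F(y_1)}{1-F(y_r)},\qquad c_j=\frac{(a+j)!\,(a+d-j)!}{a!\,(a+d)!}\to1.$$
This identity plays the part of the discrete integration by parts used in shrinkage estimation, cf. [16]. The unknown $F$ enters it only through $z$, which is typically close to one.

With $\lambda=n^{-1/4}$, define the linear forms
$$D_l=\lambda^{d-l}\sum_{j=0}^l(-1)^{l-j}\binom ljt_j,\qquad g_j=\sum_{l=\max(j,1)}^d\lambda^{d-l}(-1)^{l-j}\binom ljD_l,$$
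for $0\le l,j\le d$, and put
$$\tilde T_n=T_n-\frac1k\sum_{j=0}^dc_jg_j(Y^j).$$
The forms $D_l$ with $l\ge1$ are translation invariant. Hence
$$\tilde T_n=\sum_iw_i\sum_{|j|\le d}\kappa_jX_{(i+j)}$$
for deterministic numbers $\kappa_j$ with sum one. In other words, $\tilde T_n$ applies the weights of $T_n$ to order statistics smoothed by a signed kernel.

Let $H=\{y:|z(y)-1|\le n^{-1/3}\}$ and
$$\Gamma=E\Big[1_H(Y)\sum_{l=1}^dD_l(Y)^2\Big].$$
By (3.1), $E[1_H(Y)t_j(Y)^2]\le Cv$, so $\Gamma$ is finite.

LEMMA 3.1. *For every $F\in\mathcal S$,*
$$E[\tilde T_n^21_G]\le(1+n^{-2s-2})v-\Gamma/k.$$

P r o o f. Put $\eta=\sum_jc_j(g_j1_H)(Y^j)$. By (2.3), all the blocks $Y^j$ lie in $H$ on $G$. So $\tilde T_n=T_n-\eta/k$ on $G$. Identity (3.1) gives $E\eta^2\le C\Gamma$ and
$$E[T_n\eta]=E\Big[\Big(1_H\sum_{j=0}^dg_jt_jz^j\Big)(Y)\Big].$$
Let $\mathsf S$ be the shift $t_j\mapsto t_{j+1}$. Expanding $(z\mathsf S-1)^l=((z-1)+z(\mathsf S-1))^l$, we obtain
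$$\sum_{j=0}^dg_jt_jz^j=\sum_{l=1}^dD_l\sum_{m=0}^l\binom lm\Big(\frac{z-1}{\lambda}\Big)^{l-m}z^mD_m.$$
On $H$ the diagonal coefficients tend to one, and the others are $O(n^{-1/12})$. The right side is thus at least $\frac34\sum_{l\ge1}D_l^2-\frac14D_0^2$. Since $D_0(Y)=\lambda^dT_n$ and $\lambda^{2d}=n^{-2s-2}$,
$$E[\tilde T_n^21_G]\le E(T_n-\eta/k)^2\le v-\frac{3\Gamma}{2k}+\frac{n^{-2s-2}v}{2k}+\frac{C\Gamma}{k^2}.$$
The assertion follows. ■

The gain $\Gamma$ can be arbitrarily small relative to $v$, for instance when $F$ is nearly discrete. In that case another estimator is very accurate. Fix an index $i$ maximizing $|\omega_i|$, and put
$$Z_n=\tfrac12(X_{(i)}+X_{(n+1-i)}).$$
The next lemma is a local relative of the variance bounds for order statistics in terms of spacings, cf. [4].

LEMMA 3.2. *For every $F\in\mathcal S$ we have $E[Z_n^21_G]\le Ckn^{2s+3/2}\,\Gamma$.*

P r o o f. Note that $\alpha n-d\le i\le(1-\alpha)n+1$. Let $j$ range over the integers with $|j-i|\le3k\sqrt n$, and put
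$$\delta_j=Q((j+1)/n)-Q(j/n),\qquad \Xi=\sum_j\delta_j^2\,b_i(j/n).$$
We bound $\Gamma$ from below and $E[Z_n^21_G]$ from above in terms of $\Xi$.

The events
$$E_j=\{j-2<nU_{(i-1)}<j-1,\quad j+2<nU_{(i+1)}<j+3\}$$
are disjoint. The pair $(U_{(i-1)},U_{(i+1)})$ has the density
$$\frac{n!}{(i-2)!\,(n-i-1)!}x^{i-2}(y-x)(1-y)^{n-i-1},$$
which is at least $cn\,b_i(j/n)$ on the rectangle defining $E_j$. Hence $P(E_j)\ge c\,b_i(j/n)/n$.

Given any value of the pair in this rectangle, both $U_{(a+1)}$ and $1-U_{(a+r)}$ are scaled beta variables with mean $a/n+O(k/\sqrt n)$ and variance $O(1/n)$. Chebyshev's inequality gives $P(Y\in H\mid E_j)\ge1/2$.

Now condition on all $U_{(l)}$ with $l\ne i$. These determine $E_j$ and $\{Y\in H\}$, and $U_{(i)}$ is uniform between its neighbors. On $E_j$, each of the events $U_{(i)}<j/n$ and $U_{(i)}>(j+1)/n$ has conditional probability at least $1/5$. So the conditional variance of $X_{(i)}$ is at least $\delta_j^2/25$. Since $D_d(Y)=\sum_l\omega_lX_{(l)}$, Lemma 2.1 yields

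$$\Gamma\ge E[1_H(Y)D_d(Y)^2]\ge cn^{-2s-1}\,\Xi. \tag{3.2}$$

For the upper bound, let $B_j=\{U_{(i)}>j/n\}$ if $j\ge i$, and $B_j=\{U_{(i)}<(j+1)/n\}$ if $j<i$. The density $b_i$ is unimodal with mode in $[(i-1)/n,i/n]$. In the present range it changes by a bounded factor over distances $1/n$. Thus $P(B_j)\le Cb_i(j/n)$. On $G$ we have $|X_{(i)}-Q(i/n)|\le\sum_j\delta_j1_{B_j}$, and the Cauchy–Schwarz inequality gives
$$E[(X_{(i)}-Q(i/n))^21_G]\le Ck\sqrt n\,\Xi.$$
By symmetry the same bound holds for $X_{(n+1-i)}+Q(i/n)$. It therefore holds for the average $Z_n$ of these two variables. Now apply (3.2). ■

Put $\varepsilon=n^{-2s-7/4}$ and
$$R_n=(1-\varepsilon)\tilde T_n+\varepsilon Z_n.$$
By convexity and the two lemmas,
$$E[R_n^21_G]\le(1-\varepsilon)(1+n^{-2s-2})v-\Big(\frac{1-\varepsilon}k-Ckn^{-1/4}\Big)\Gamma.$$
Consequently,

$$E[R_n^21_G]\le(1-\varepsilon/2)\,v\qquad\text{for all }F\in\mathcal S. \tag{3.3}$$

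THEOREM 3.1. *Let $T$ have a jump of order $s$, and assume* (A) *or* (B). *There are $n_0$ and central affine equivariant estimators $T_n^*$ such that*
$$\operatorname{Var}_FT_n^*\le(1-n^{-2s-2})\operatorname{Var}_FT_n\qquad\text{for all }n\ge n_0\text{ and all }F\in\mathcal F.$$

P r o o f. Take $T_n^*=(\Pi R_n)^\circ$, where $\Pi$ is the map of Theorem 5.1 in the Appendix. By (2.1), (3.3) and that theorem, its variance is at most $(1-\varepsilon/2+Cn^{-2s-3})v$. ■

There is no such result for the sample mean, which has minimum variance among unbiased estimators at normal distributions. For the median, the restriction on the shape of $F$ cannot simply be dropped.

PROPOSITION 3.1. *Let $n=2m+1\ge3$ and let $T_n$ be the sample median. For every equivariant $S$, the supremum of $\operatorname{Var}_FS/\operatorname{Var}_FT_n$ over compactly supported $F\in\mathcal S$ is at least one.*

P r o o f. Let $F$ give masses $p$, $1-2p$, $p$ to uniform distributions on intervals of length $\delta$ centered at $-1$, $0$, $1$.

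With probability $p_0=\binom nm(1-2p)^{m+1}p^m$, exactly $m+1$ observations come from the component at $0$ and $m$ from the component at $1$. Let $V$ have the conditional law of $S$ on this event. The event with the two counts exchanged has probability at least $pp_0$. On it, $S$ has the law of $1-V$, by equivariance under $x\mapsto1-x$. Adding the mirror images of both events, we get
$$\operatorname{Var}_FS\ge2p_0E[V^2+p(1-V)^2]\ge\frac{2p_0p}{1+p}.$$
As $\delta\to0$, $\operatorname{Var}_FT_n$ tends to $2P(\mathrm{Bin}(n,p)\ge m+1)\le2\binom nmp^{m+1}$. So the supremum is at least $(1-2p)^{m+1}/(1+p)$. Let $p\to0$. ■

## 4. REDUCTION OF THE VARIANCE TO THE INFORMATION BOUND

If $F$ has an absolutely continuous density $f$, put $\rho=-f'/f$ and $I(F)=\int\rho^2dF$. Otherwise put $I(F)=\infty$. The following is our main result.

THEOREM 4.1. *Let $T$ have a jump of order $s$, and assume* (A) *or* (B). *There are $n_0$ and central equivariant estimators $\hat\theta_n$ with the following properties.*

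(i) *For all $n\ge n_0$ and all $F\in\mathcal F$,*
$$\operatorname{Var}_F\hat\theta_n\le(1-n^{-2s-2})\operatorname{Var}_FT_n.$$

(ii) *If $F\in\mathcal F$, $I(F)<\infty$ and $\int|x|^\nu dF<\infty$ for some $\nu>0$, then $n\operatorname{Var}_F\hat\theta_n\to1/I(F)$, and $\sqrt n(\hat\theta_n-\theta)$ converges in law to $N(0,1/I(F))$.*

We need an efficient estimator with an estimable upper bound on its variance, and an estimable lower bound on $v$.

For the first we use a one-step construction, as in [22]. Its pilot is of the type studied in [21], and the score is fitted by penalized least squares, cf. [8]. Let $M$ be the infimum of the set of $y$ such that

$$\sup_x|\hat F_n(x)+\hat F_n(2y-x)-1|\le4k/\sqrt n. \tag{4.1}$$

If the set is empty, let $M$ be the sample median.

Fix odd functions $\phi_1,\phi_2,\dots\in C_c^\infty(\mathbb R)$ whose span is uniformly dense in the odd continuous functions of compact support. Scale them so that $\phi_j,\phi_j',\phi_j''$ have total variation at most one. With $\phi=(\phi_1,\dots,\phi_k)^\top$, put
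$$\gamma=\int\phi'\,dF,\qquad \Sigma=\int\phi\phi^\top dF+k^{-1}\mathrm{Id},$$
$$I_n=\gamma^\top\Sigma^{-1}\gamma,\qquad \pi=\sup_xF[x-1,x+1].$$
Define $\hat\gamma,\hat\Sigma,\hat I_n,\hat\pi$ by substituting the empirical distribution of the $X_i-M$ for $F$. Both inverse matrices have norm at most $k$, so $I_n,\hat I_n\le k^2$. Let
$$S_n=M+\hat I_n^{-1}\hat\gamma^\top\hat\Sigma^{-1}\,\frac1n\sum_{i=1}^n\phi(X_i-M),$$
with $S_n=M$ if $\hat I_n=0$. On $G$ we have $|\hat\pi-\pi|\le2k/\sqrt n$.

LEMMA 4.1. *Let $F\in\mathcal S$ and $\pi\ge1/(2k)$. Then $\hat I_n-I_n=\tilde O(n^{-1/2})$ on $G$. If also $I_n\ge k^{-4}$, then*
$$nE[S_n^21_G]\le1/I_n+\tilde O(n^{-1/2}).$$

P r o o f. We work on $G$. By (2.3), $y=0$ satisfies (4.1), and every $y$ satisfying (4.1) has
$$\sup_x|F(x)-F(x-2y)|\le8k/\sqrt n.$$
For $y\ne0$, cover an interval of length $2$ by intervals of length $2|y|$. This gives $\pi\le(1+1/|y|)\,8k/\sqrt n$. Hence $M=\tilde O(n^{-1/2})$.

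Integration by parts and (2.3) now show that $\hat\gamma-\gamma$, $\hat\Sigma-\Sigma$ and $\bar\phi=n^{-1}\sum_i\phi(X_i)$ are $\tilde O(n^{-1/2})$. So is $\hat I_n-I_n$. Taylor's formula gives
$$n^{-1}\sum_i\phi(X_i-M)=\bar\phi-M\gamma+\tilde O(n^{-1}).$$
Let $I_n\ge k^{-4}$ and $\xi=I_n^{-1}\Sigma^{-1}\gamma$. The empirical version of $\xi$ differs from it by $\tilde O(n^{-1/2})$, and $\xi^\top\gamma=1$. Thus $S_n=\xi^\top\bar\phi+\tilde O(n^{-1})$ on $G$. Finally, $\phi$ is odd, so $nE(\xi^\top\bar\phi)^2\le\xi^\top\Sigma\xi=1/I_n$. ■

For the lower bound on $v$, put $h=n^{-3/5}$, $f_h(x)=F[x-h,x+h]/(2h)$ and
$$p(u)=\max\Big\{k^{-1},\ \sup_x\big(f_h(x)^{1/2}-k|F(x)-u|\big)\Big\}.$$
The function $J_n=\sum_iw_ib_i$ is a probability density on $(0,1)$ with total variation at most $C\sqrt n$, and $J_n(u)\,du$ converges weakly to $\mu$. Define
$$\Psi(u,u')=(u\wedge u'-uu')J_n(u)J_n(u'),\qquad V_n=\iint\frac{\Psi(u,u')}{p(u)^2p(u')^2}\,du\,du'.$$
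Define $\hat p$ and $\hat V_n$ by substituting $\hat F_n$ for $F$. Both are translation invariant, and $V_n,\hat V_n\le k^4$.

LEMMA 4.2. *For every $F\in\mathcal S$ we have $\hat V_n-V_n=\tilde O(n^{-1/5})$ on $G$, and*
$$nv\ge V_n-\tilde O(n^{-1/20}).$$

P r o o f. On $G$, $\sup_u|\hat p(u)-p(u)|\le k/\sqrt{2nh}+2k^2/\sqrt n$. Since $p,\hat p\ge1/k$, the first claim follows.

The derivative of $T_n$ with respect to $X_1$ is the weight attached to the rank of $X_1$. Hence $x\mapsto nE[T_n\mid X_1=x]$ has the derivative $J_n(F(x))$. Hájek's projection inequality [14] and Hoeffding's covariance formula give

$$nv\ge\operatorname{Var}\big(nE[T_n\mid X_1]\big)=\iint\Psi(F(x),F(y))\,dx\,dy. \tag{4.2}$$

Divide $(0,1)$ into $N=\lceil n^{11/20}\rceil$ equal open cells. For $u$ in a cell, let $\Lambda(u)$ be the length of the interval on which $F$ takes values in that cell. This interval has mass $1/N$, and on it $f_h\le(p(u)+k/N)^2$. If it is bounded, it can be covered by at most $1+\Lambda(u)/(2h)$ windows $[x-h,x+h]$ centered in it. Thus in every case
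$$1/N\le(\Lambda(u)+2h)(p(u)+k/N)^2,$$
which implies
$$N\Lambda(u)\ge p(u)^{-2}-\tilde O(n^{-1/20}).$$

Let $\Psi_*$ equal the infimum of $\Psi$ on each product of two cells. The bound on the variation of $J_n$ gives $\iint(\Psi-\Psi_*)\le C\sqrt n/N\le Cn^{-1/20}$. The right side of (4.2) is at least
$$\iint\Psi_*(u,u')\,N\Lambda(u)\,N\Lambda(u')\,du\,du'.$$
Since $p^{-2}\le k^2$ and $\iint\Psi\le1$, this is at least $V_n-\tilde O(n^{-1/20})$. ■

P r o o f o f T h e o r e m 4.1. Put
$$\tau=\min\{\pi,\,I_nV_n-1\},\qquad \hat\tau=\min\{\hat\pi,\,\hat I_n\hat V_n-1\},$$
$$\chi_0(x)=\min\{1,\exp(k^3x-2k^2)\},\qquad \chi=\chi_0(\hat\tau)\,1\{\hat\tau\ge1/k\}.$$
With $\Pi$ from Theorem 5.1, define
$$A_n=(1-\chi)R_n+\chi S_n,\qquad \hat\theta_n=(\Pi A_n)^\circ.$$
This estimator is central and equivariant, and

$$\operatorname{Var}_F\hat\theta_n\le E[A_n^21_G]+Cn^{-2s-3}v. \tag{4.3}$$

(i) Let $v'=(1-\varepsilon/2)v$. By (4.3) it suffices to show that

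$$E[A_n^21_G]\le(1+e^{-k^2})v'. \tag{4.4}$$

If $\chi$ vanishes throughout $G$, this follows from (3.3). Otherwise $\hat\tau\ge1/k$ at some point of $G$, and so $\pi\ge1/(2k)$. Lemmas 4.1 and 4.2 then give $\hat\tau-\tau=\tilde O(n^{-1/5})$ throughout $G$. Hence $\tau\ge1/(2k)$, and in particular
$$I_nV_n\ge1+1/(2k),\qquad I_n\ge k^{-4},\qquad V_n\ge k^{-2}.$$
The variance bounds in the same two lemmas now yield
$$E[S_n^21_G]\le\Big(1-\frac1{3k}\Big)v\le\Big(1-\frac1{4k}\Big)v'.$$

The function $\log\chi_0$ is Lipschitz with constant $k^3$, and $\chi_0(x)\le e^{-k^2}$ for $x\le1/k$. Put $\bar\chi=\chi_0(\tau)$. For a deterministic $\delta=\tilde O(n^{-1/5})$ we therefore have
$$(1-\delta)\bar\chi-e^{-k^2}\le\chi\le(1+\delta)\bar\chi\quad\text{on }G.$$
Since $A_n^2\le(1-\chi)R_n^2+\chi S_n^2$,
$$E[A_n^21_G]\le\Big[1+e^{-k^2}-(1-\delta)\bar\chi+(1+\delta)\Big(1-\frac1{4k}\Big)\bar\chi\Big]v'.$$
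The total coefficient of $\bar\chi$ is negative, which proves (4.4).

(ii) Fix $F$ as in the statement and write $I=I(F)$. From here on, thresholds for $n$ may depend on $F$.

If $w_i>0$, then $|X_{(i)}|>t$ requires at least $\alpha n$ observations of modulus greater than $t$. So $P(|X_{(i)}|>t)\le2^nP(|X_1|>t)^{\alpha n}$. By the moment condition, these order statistics have uniformly bounded fourth moments for large $n$. In particular $v=O(1)$.

For an equivariant $S$ of finite variance, the identity behind the information inequality ([17], Section I.7) reads $E[S\sum_i\rho(X_i)]=1$. Hence
$$E\Big(\sqrt n\,\hat\theta_n-\frac1{I\sqrt n}\sum_i\rho(X_i)\Big)^2=n\operatorname{Var}_F\hat\theta_n-\frac1I.$$
Both assertions will therefore follow from

$$\limsup_n\, n\operatorname{Var}_F\hat\theta_n\le1/I. \tag{4.5}$$

Integration by parts gives
$$I_n=\max_{\xi\in\mathbb R^k}\Big\{I-\int(\xi^\top\phi-\rho)^2dF-|\xi|^2/k\Big\}.$$
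As $\rho$ is odd, $I_n\to I$.

The function $\bar f(u)=-\int_0^u\rho(Q(t))\,dt$ is continuous on $[0,1]$ and satisfies $\bar f(F(x))=f(x)$. The density $f$ is uniformly continuous, because $f'$ is integrable. So $f_h\to f$ and $p^2\to\bar f$ uniformly. For each $\delta>0$ we eventually have $p^{-2}\ge1/(\bar f+\delta)$. Weak convergence, followed by $\delta\downarrow0$, gives
$$\liminf_nV_n\ge\sigma^2:=\iint\frac{u\wedge u'-uu'}{\bar f(u)\bar f(u')}\,\mu(du)\,\mu(du')\in(0,\infty].$$

Suppose first that $\sigma^2>1/I$. Then $\liminf\tau>0$, so $\chi=1$ on $G$ for large $n$. Lemma 4.1 and (4.3) give (4.5).

Suppose next that $\sigma^2\le1/I$. The function
$$\psi(t)=\int\frac{u-1\{t\le u\}}{\bar f(u)}\,\mu(du)$$
is bounded and nondecreasing. It satisfies $\int_0^1\psi^2=\sigma^2$ and $\int_0^1\psi\cdot(\rho\circ Q)=1$. The Cauchy–Schwarz inequality forces $\sigma^2=1/I$ and $\rho\circ Q=I\psi$ almost everywhere. Thus $\bar f$ is concave, and hence positive on $(0,1)$. It follows that $Q$ is continuously differentiable there, with $Q'=1/\bar f$.

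Put $u_i=i/(n+1)$. Uniformly over $i$ with $w_i>0$,
$$\big\|X_{(i)}-Q(u_i)-Q'(u_i)(U_{(i)}-u_i)\big\|_2=o(n^{-1/2}).$$
On $G$ this follows from Taylor's formula, and off $G$ from (2.2) and the fourth moment bound. Also $\sum_iw_iQ(u_i)=0$, and $\operatorname{Cov}(U_{(i)},U_{(j)})=(u_i\wedge u_j-u_iu_j)/(n+2)$. Hence $nv\to\sigma^2=1/I$, and part (i) gives (4.5). ■

REMARK 4.1. Unlike $T_n^*$, the estimator $\hat\theta_n$ is not scale equivariant, although (i) holds at all scales simultaneously. The uniform factor in (i) must tend to one whenever $T_n$ is efficient somewhere in $\mathcal F$. We do not claim that the exponent $2s+2$ is optimal. The M-functionals considered in [19] are not covered in general.

## 5. APPENDIX

The bound (2.2) does not by itself allow us to discard $G^c$. For heavy-tailed or sharply peaked $F$, that event can account for almost all of $v$. The following theorem controls it for every statistic at once.

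THEOREM 5.1. *Assume* (A) *or* (B). *There is a map $S\mapsto\Pi S$, not depending on $F$ and preserving translation and scale equivariance, such that $\Pi S$ is central and*
$$E(\Pi S)^2\le E[S^21_G]+Cn^{-2s-3}v$$
*for all $n\ge n_0$, all $F\in\mathcal F$ and all statistics $S$.*

We use two elementary facts. First, suppose that $V\ge0$ and $P(V>t)\le(A/t^2)^{1+\beta}$ for all $t>0$, where $\beta>0$. Then, for any event $B$,

$$E[V^21_B]\le\int_0^\infty\min\{P(B),(A/x)^{1+\beta}\}\,dx=(1+1/\beta)\,A\,P(B)^{\beta/(1+\beta)}. \tag{5.1}$$

Second, for $l<l'$ the ratio $b_l/b_{l'}$ is decreasing, and so is the ratio of the corresponding upper tails. Hence

$$P(X_{(l)}>t)\le\frac{P(X_{(l)}>0)}{P(X_{(l')}>0)}\,P(X_{(l')}>t),\qquad t>0. \tag{5.2}$$

P r o o f o f T h e o r e m 5.1. Write $m=m_n$, and let $\Pi_0S$ be the point of $[X_{(m)},X_{(n+1-m)}]$ nearest to $S$. By (2.3), zero is an interior point of this interval on $G$.

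*Case* (B). We take $\Pi=\Pi_0$. With $V=\max\{X_{(n+1-m)},-X_{(m)}\}$,

$$(\Pi_0S)^2\le S^21_G+V^21_{G^c}. \tag{5.3}$$

Choose $\beta\in(0,1/4)$ such that the condition on $\mu$ holds on $[1/2-2\beta,1/2+2\beta]$. Let $j=\lceil(1/2+\beta)n\rceil$.

Reverse the sign of the observation of largest modulus. This preserves the law of the sample, so it changes $T_n$ by at most $2\sqrt v$ in $L^2$. If $x_1<\dots<x_{n-1}$ are the other observations, the modulus of the change is
$$\sum_iw_i(x_i-x_{i-1})\ge\frac cn\big(X_{(j)}-X_{(n+1-j)}\big).$$
Thus $\|X_{(j)}-X_{(n+1-j)}\|_2\le Cn\sqrt v$.

For every $A>0$,
$$X_{(j)}^+\wedge A\le\big(X_{(j)}-X_{(n+1-j)}\big)+X_{(n+1-j)}^+\wedge A.$$
By (5.2), the $L^2$ norm of the last term is at most half that of the left side. Letting $A\to\infty$, we obtain $E(X_{(j)}^+)^2\le Cn^2v$.

Next we compare the tails of $X_{(j)}$ and $X_{(n+1-m)}$. Put $a_1=(n+1-j)/n$ and $a_2=m/n$, so that $a_2/a_1\ge1+\beta$. For $B\sim\mathrm{Bin}(n,p)$ we claim that

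$$P(B\ge na_2)\le\big((n+1)P(B\ge na_1)\big)^{1+\beta}. \tag{5.4}$$

Let $\mathrm{KL}(x)$ be the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(p)$. For $0<p\le a_1$, the standard binomial estimates are
$$P(B\ge na_2)\le e^{-n\mathrm{KL}(a_2)},\qquad P(B=na_1)\ge\frac{e^{-n\mathrm{KL}(a_1)}}{n+1}.$$
Convexity and $\mathrm{KL}(p)=0$ give $\mathrm{KL}(a_2)\ge(a_2/a_1)\mathrm{KL}(a_1)$, and (5.4) follows. For $p\ge a_1$ the right side of (5.4) is at least one, and $p=0$ is trivial.

Taking $p=1-F(t)$ and using symmetry, we get
$$P(V>t)\le2\big((n+1)P(X_{(j)}>t)\big)^{1+\beta}\le(Cn^3v/t^2)^{1+\beta}.$$
Now (5.1), (2.2) and (5.3) prove the theorem in this case.

*Case* (A). We first bound the tail $q(t)=P(|X_1|>t)$ in terms of $v$. Multiply all positive observations by $1-1/n$. By unimodality, the density of the new sample $X'$ is at most $(1-1/n)^{-n}\le4$ times that of $X$. Hence $ET_n(X')^2\le4v$. With $j=\lceil n/2\rceil$,
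$$T_n(X)-T_n(X')=\frac1n\sum_iw_iX_{(i)}^+\ge\frac{X_{(j)}^+}{2n}.$$
It follows that

$$E(X_{(j)}^+)^2\le36n^2v. \tag{5.5}$$

On the other hand,
$$P(X_{(j)}>t)\ge\binom n{j-1}2^{-n}q(t)^{n-j+1}\ge q(t)^{0.6n}/n.$$
Therefore

$$q(t)^{0.6n}\le n^4v/t^2. \tag{5.6}$$

We now locate the mode by a tight cluster of observations, an idea also used in [6]. Let $\Delta=\min_l(X_{(l+3)}-X_{(l)})$, and let $\zeta$ be the midpoint of the leftmost minimizing interval. Put $L=n^{2s+13}$, and let $\Pi_1S$ be the point of $[\zeta-L\Delta,\zeta+L\Delta]$ nearest to $S$. Distinguishing whether this interval contains zero, we find

$$(\Pi_1S)^2\le S^21_G+4L^2\Delta^21_{G^c}+4\zeta^21\{|\zeta|>L\Delta\}. \tag{5.7}$$

Let $\Delta'\ge\Delta$ be the same minimum computed from $X_5,\dots,X_n$. If $\Delta'>2t$, at most three of these observations lie in $[-t,t]$. By (5.6),
$$P(\Delta'>2t)\le n^3q(t)^{n-7}\le n^3q(t)^{0.9n}\le(n^6v/t^2)^{3/2}.$$
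Thus (5.1) gives $E[\Delta'^21_B]\le Cn^6v\,P(B)^{1/3}$ for every event $B$. By (2.2), the second term of (5.7) has expectation at most $n^{-2s-3}v$.

For the third term, suppose that the minimizing quadruple is $X_1,\dots,X_4$ and that $|\zeta|>L\Delta$. Then $|\zeta|\le2|X_1|$, and $X_2,X_3,X_4$ lie within
$$\varrho=\min\{\Delta',\,2|X_1|/L\}$$
of $X_1$. Unimodality gives $f(x)\le1/(2|x|)$, so $f\le1/|X_1|$ on that neighborhood. Given $X_1$ and $\Delta'$, the three observations fall in it with probability at most
$$\Big(\frac{2\varrho}{|X_1|}\Big)^3\le\frac{16\Delta'^2}{LX_1^2}.$$
Summing over at most $n^4$ quadruples, we obtain
$$E[\zeta^21\{|\zeta|>L\Delta\}]\le64n^4E\Delta'^2/L\le Cn^{-2s-3}v.$$
So $\Pi_1$ satisfies the required inequality.

To make the estimator central, take $\Pi=\Pi_0\Pi_1$. For any statistic $S'$,
$$E(\Pi_0S')^2\le ES'^2+2E(X_{(m)}^+)^2.$$
We have $P(X_{(m)}>0)\le P(G^c)$ and $P(X_{(j)}>0)\ge1/3$. By (5.2) and (5.5), $E(X_{(m)}^+)^2\le108n^2P(G^c)\,v$. In view of (2.2), the proof is complete. ■
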